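\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\iu}{\hat\imath}
\newcommand{\dm}{\,{\rm d}m}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\N}{\mathcal{N}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\newenvironment{prova}{\noindent{\bf Proof. }}{\hfill$\bullet$\par\medskip}

\begin{document}

\title{Eigenvalue distribution and robust preconditioning of approximated nonlocal Helmholtz equations with a rough, unbounded and complex wave number}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Finite differences turn a Helmholtz equation with fractional Laplacian and variable wave number $\mu$ into a multilevel Toeplitz-plus-diagonal system. We construct an explicit preconditioner for such systems, which is built and applied in $O(N)$ operations on a grid of $N$ points. The generating function must be nonnegative with finitely many zeros of power type, whose orders are arbitrary. If the diagonal entries lie in a fixed sector of opening less than $\pi$ containing the positive axis, the preconditioned condition number is bounded independently of the mesh, of the entries and of the shape of the domain. For an arbitrary complex diagonal we bound the number of outliers. With a number of inner steps growing arbitrarily slowly, the preconditioned eigenvalues cluster at $1$ for every complex $\mu$ that is continuous almost everywhere, with no growth condition.

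We also address a question of Adriani, Sormani, Tablino-Possio, Krause and Serra-Capizzano on unbounded complex $\mu$. For almost everywhere continuous $\mu$, the nonpreconditioned eigenvalues follow the symbol if $\mu$ omits a sector or is large at only $o(N/\log N)$ grid points. The $\tau$ preconditioner with a bounded shift gives a cluster at $1$ if its inverse and the grid values of $\mu$ are polynomially bounded. In general it does not: for a suitable $\mu$ and nearly resonant shifts, every probability measure is a limit point of the eigenvalue distributions.
\end{abstract}

\section{Introduction}

This paper deals with the nonlocal Helmholtz problem
\begin{equation}\label{pde}
\begin{cases}
(-\Delta)^{\alpha/2}u+\mu u=w & \text{in }\Omega\subset[0,1]^2,\qquad \alpha\in(1,2),\\
u=0 & \text{in }\mathbb R^2\setminus\Omega,
\end{cases}
\end{equation}
where $(-\Delta)^{\alpha/2}$ is the integral fractional Laplacian and the wave number $\mu$ is complex-valued. Unless otherwise stated, $\Omega$ is the unit square.

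The centered differences of Hao, Zhang and Du \cite{HZD} lead to the sum of a two-level Toeplitz matrix and a diagonal matrix. Fast transforms handle the first term well. The second term carries all the information on the medium, and in the presence of inclusions, absorbing layers or singularities its entries vary over many orders of magnitude. One would like a solver whose cost does not depend on this variation.

Li, Chen, H.W. Sun and T. Sun \cite{LCSS} proposed $\tau$ preconditioners in which $\mu$ is replaced by a constant. Adriani, Sormani, Tablino-Possio, Krause and Serra-Capizzano \cite{source} analyzed them through generalized locally Toeplitz (GLT) theory. They obtained singular value distributions for unbounded complex $\mu$, and eigenvalue distributions when $\mu$ is real, or bounded with a nonnegative shift in the preconditioner. They left open the eigenvalue distribution for unbounded complex $\mu$, both with and without preconditioning. Power singularities were then treated in \cite{AST}, while the general perturbation theorem of \cite{BS} needs a small Frobenius norm. The iteration counts in \cite{source} also grow with the amplitude of $\mu$, and Remark~\ref{rem:contrast} shows that no $\tau$ matrix is robust in this respect.

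Toeplitz-plus-diagonal systems have a long history. For one level and zeros of even integer order, a band preconditioner is optimal for every nonnegative diagonal \cite{CN}. The approximate inverses of \cite{NP} rely on a smoothly varying diagonal. Optimal multilevel methods are known for Toeplitz matrices \cite{FS} and for the fractional Laplacian without a potential \cite{BNWX,FHMP}. For second order operators there are results on piecewise constant reaction terms \cite{KXZ}, and on unresolved domains under geometric conditions \cite{KY}. Finally, for $\alpha\le2$ and $\mu\ge0$ the matrix is diagonally dominant, so randomized graph algorithms \cite{ACSS,JS,ST} give nearly linear time. Diagonal dominance is lost for higher orders and for general complex $\mu$.

Our aim is a preconditioning theory that assumes nothing about the size or the regularity of the diagonal. With $N$ the number of points of the enclosing grid, we prove the following.
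\begin{itemize}
\item The main results are Theorems~\ref{th:equiv} and~\ref{th:complex}. They hold in any dimension, on any subset of the grid, and for nonnegative generating functions with finitely many zeros of power type (Definition~\ref{def:adm}). We construct a deterministic $O(N)$ preconditioner. The preconditioned condition number is uniformly bounded when the diagonal entries lie in a fixed sector of opening less than $\pi$ containing the positive axis. For an arbitrary complex diagonal, only the entries outside the sector produce outliers, and we bound their number.
\item For \eqref{pde}, a polynomial version of this preconditioner clusters the eigenvalues at $1$ for every complex $\mu$ that is continuous almost everywhere (Corollary~\ref{cor}).
\item For the $\tau$ preconditioners with the shifts allowed in \cite{source}, the open question has a negative answer (Theorem~\ref{th:counter}). The answer is positive if the shifts are bounded, and $\mu$ and the inverse of the preconditioner are polynomially bounded (Proposition~\ref{prop:tau}).
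\item Without preconditioning, the answer is positive if $\mu$ omits a sector, as in every passive medium, or is large at only $o(N/\log N)$ grid points (Theorem~\ref{th:dist}). We do not settle the nonpreconditioned question when both conditions fail.
\end{itemize}

The construction uses the classical multilevel norm equivalences behind the BPX method \cite{BPX,Oswald}, and local polynomials glued by a partition of unity \cite{MB}. The diagonal is passed to coarser grids by the recursion that computes effective conductances, or Kalman filters, on a tree \cite{CWB}. A tree is too rough for orders $\alpha\ge1$, and on a smooth overlapping hierarchy the elimination creates fill-in. The point that appears to be new is that the fill-in is removed exactly by adding a variance term, which is bounded independently of the diagonal.

Section~\ref{sec:tools} collects the tools. Section~\ref{sec:disc} describes the discrete problem and studies its eigenvalues. Section~\ref{sec:prec} treats the $\tau$ preconditioners and then the new one. Section~\ref{sec:end} contains conclusions and open problems.

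\section{Spectral tools}\label{sec:tools}

We fix the notation, recall the notions of distribution and clustering, and introduce the class of Toeplitz matrices to be studied.

\subsection{Notation and terminology}

Singular values $\sigma_i$ and eigenvalues $\lambda_i$ are ordered by decreasing modulus. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_2$. A Hermitian matrix $W$ is identified with the form $W(p)=p^*Wp$, and inequalities between Hermitian matrices are inequalities between forms. The imaginary unit is $\iu$, and operations on multi-indices are componentwise. Costs refer to exact arithmetic.

We use the following inequalities of Weyl, Horn and Fan \cite{Bhatia}:
\begin{gather}
\prod_{i\le j}|\lambda_i(XY)|\le\prod_{i\le j}\sigma_i(X)\sigma_i(Y),\qquad
|\det(I+X)|\le\prod_i(1+\sigma_i(X)),\label{weyl}\\
\sigma_{i+j-1}(X+Y)\le\sigma_i(X)+\sigma_j(Y),\qquad
\sigma_{i+j-1}(XY)\le\sigma_i(X)\sigma_j(Y).\label{fan}
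\end{gather}

\subsection{Distribution and clustering}

The eigenvalue measure of a matrix of size $N$ is $N^{-1}\sum_i\delta_{\lambda_i}$. We write $\{A_n\}_n\sim_\lambda f$ if the eigenvalue measures converge weakly to the law of $f$ under the normalized Lebesgue measure.

The sequence is \emph{weakly clustered} at $1$ if, for each $\epsilon>0$, only $o(N)$ eigenvalues satisfy $|\lambda-1|>\epsilon$. This is the same as $\{A_n\}_n\sim_\lambda1$. It is \emph{strongly clustered} at $1$ if their number is $O(1)$. A sequence of diagonal matrices is \emph{zero-distributed} if, for each $\epsilon>0$, only $o(N)$ entries exceed $\epsilon$ in modulus.

\subsection{Matrix structures}

Let $m$ be the normalized Lebesgue measure on $[-\pi,\pi]^d$, let $n\ge2$ and $N=n^d$, and let $\Lambda\subseteq\{1,\dots,n\}^d$ be nonempty. We set
\[
T_\Lambda(f)=[\hat f_{x-y}]_{x,y\in\Lambda},\qquad \hat f_k=\int f(\theta)e^{-\iu k\cdot\theta}\dm .
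\]
Given the coefficients, a product with $T_\Lambda(f)$ costs $O(N\log N)$ operations. Vectors in $\mathbb C^\Lambda$ are extended by zero to $\mathbb Z^d$. With $\hat u(\theta)=\sum_xu_xe^{\iu x\cdot\theta}$ we have $u^*T_\Lambda(f)u=\int f|\hat u|^2\dm$.

\begin{definition}\label{def:adm}
Let $a_1,\dots,a_d\in(0,1]$ with $\max_ia_i=1$, and let $\rho(\theta)=\max_i|\theta_i/\pi|^{1/a_i}$ on $[-\pi,\pi]^d$, extended periodically. A measurable function $f$ is \emph{admissible} if there are points $\theta^{(1)},\dots,\theta^{(K)}$, orders $\alpha_1,\dots,\alpha_K>0$ and constants $c_1,c_2>0$ such that
\[
c_1f_0\le f\le c_2f_0\quad\text{a.e.},\qquad f_0(\theta)=\min_k\rho(\theta-\theta^{(k)})^{\alpha_k}.
\]
\end{definition}

Examples are $|\theta|^\alpha$ for any $\alpha>0$, and the Riesz symbols $\sum_i|\theta_i|^{\gamma_i}$ with different orders $\gamma_i>0$.

The next lemma will count the outliers. Its second item is a Cwikel--Lieb--Rozenblum inequality, and the proof we include is that of Rumin and Frank \cite{Frank,Rumin}.

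\begin{lemma}\label{lem:count}
Let $f$ be integrable and positive a.e., let $T=T_\Lambda(f)$ and $W=\diag(w_x)\ge0$. Let $\N(t)$ be the number of eigenvalues of $T^{-1}W$ larger than $t>0$. Then
\begin{enumerate}
\item $\N(t)\le\#\{x:w_x>t\delta\}+2N\,m\{f<2\delta\}$ for every $\delta>0$;
\item if $p>1$ and $m\{f\le s\}\le C_fs^p$ for all $s>0$, then $\N(t)\le C\,t^{-p}\sum_xw_x^p$, with $C$ depending only on $p$ and $C_f$.
\end{enumerate}
\end{lemma}

\begin{prova}
Let $Y=T_\Lambda(1_{\{f<2\delta\}})$. Then $T\ge2\delta(I-Y)$, and $Y$ has at most $2\,{\rm tr}\,Y\le 2N\,m\{f<2\delta\}$ eigenvalues above $1/2$. If $u$ is orthogonal to the corresponding eigenvectors and vanishes where $w_x>t\delta$, then $u^*Wu\le t\,u^*Tu$. Item 1 follows from the min-max principle.

For item 2, let $u_1,\dots,u_\N$ be $T$-orthonormal eigenvectors for the eigenvalues above $t$, and put $\varrho(x)=\sum_k|u_k(x)|^2$. Let $u_k^s$ have Fourier transform $\hat u_k1_{\{f\le s\}}$. Bessel's inequality in $L^2(f\,{\rm d}m)$ gives
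\[
\sum_k|u_k^s(x)|^2\le\int_{\{f\le s\}}f^{-1}\dm\le C's^{p-1}.
\]
Therefore
\[
\N=\int_0^\infty\sum_k\|u_k-u_k^s\|^2\,{\rm d}s
\ge\sum_x\int_0^\infty\Big(\sqrt{\varrho(x)}-\sqrt{C's^{p-1}}\Big)_+^2{\rm d}s
=c\sum_x\varrho(x)^{p/(p-1)}.
\]
By H\"older's inequality, $t\N\le\sum_xw_x\varrho(x)\le(\sum_xw_x^p)^{1/p}(\N/c)^{1-1/p}$, which is the claim.
\end{prova}

\section{Discretized problem and eigenvalue analysis}\label{sec:disc}

In this section we recall the matrices associated with \eqref{pde} and determine their eigenvalue distribution.

\subsection{Discretization}

Let $d=2$, $h=1/(n+1)$, and let $\Lambda$ be the set of indices $i$ with $ih\in\Omega$. After multiplication by $h^\alpha$, the scheme of \cite{HZD} has the matrix
\[
A_n=T_n+h^\alpha D_n(\mu),\qquad T_n=T_\Lambda(t_\alpha),\qquad D_n(\mu)=\diag_{i\in\Lambda}\mu(ih),
\]
where
\[
t_\alpha(\theta)=\Big[4\sin^2\frac{\theta_1}2+4\sin^2\frac{\theta_2}2\Big]^{\alpha/2}.
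\]
The function $t_\alpha$ is admissible, with $K=1$ and $a_1=a_2=1$. On the square, $\{T_n\}_n\sim_\lambda t_\alpha$ by the multilevel Szeg\H o theorem \cite{GSC}.

The Fourier coefficients $b_k$ of $t_\alpha$ sum to zero. For $k\ne0$ they satisfy
\begin{equation}\label{bk}
b_k=-\frac1{|\Gamma(-\alpha/2)|}\int_0^\infty p_s(k_1)p_s(k_2)\frac{{\rm d}s}{s^{1+\alpha/2}},
\qquad b_k=-\frac{c_\alpha+o(1)}{|k|^{2+\alpha}}\quad(k\to\infty),
\end{equation}
with $c_\alpha>0$. Here $p_s(l)=e^{-2s}I_l(2s)$ is the heat kernel on $\mathbb Z$, which is positive and strictly decreasing in $|l|$. The first formula is the semigroup representation of a fractional power. The second follows by subtracting the homogeneous singularity $|\theta|^\alpha$ at the origin.

In \cite{source} the wave number is assumed to have Riemann integrable truncations $\mu_M$, where $\mu_M=\mu$ if $|\mu|\le M$ and $\mu_M=M$ otherwise. This implies that $\mu$ is continuous a.e., which is all we shall use. The points near which such a $\mu$ is unbounded form a compact null set, and $\mu$ is bounded outside each neighborhood of this set. Hence
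\begin{equation}\label{tight}
\#\{i:|\mu(ih)|>M_n\}=o(N)\qquad\text{whenever }M_n\to\infty .
\end{equation}
In particular $\{h^\alpha D_n(\mu)\}_n$ is zero-distributed.

\subsection{The case of an unbounded complex wave number}

The next result needs no bound on the norm of the perturbation. A M\"obius transformation compresses the large diagonal entries, and then a maximum principle applies, in the spirit of Tilli \cite{Tilli}.

\begin{theorem}\label{th:dist}
Let $X_n$ be Hermitian of size $N\to\infty$, with $\sup_n\|X_n\|<\infty$ and $\{X_n\}_n\sim_\lambda f$. Let $D_n=\diag(q_i)$ be complex and zero-distributed. Assume one of the following:
\begin{itemize}
\item[\bf a1.] some open sector with vertex $0$ contains no entry of any $D_n$;
\item[\bf a2.] $N^{-1}\sum_i\log\big(1+\min\{|q_i|,N\}\big)\to0$.
\end{itemize}
Then $\{X_n+D_n\}_n\sim_\lambda f$.

In particular, $\{A_n\}_n\sim_\lambda t_\alpha$ if $\mu$ is continuous a.e.\ and omits an open sector with vertex $0$, or if $|\mu|\le h^{-1}$ at all but $o(N/\log N)$ grid points.
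\end{theorem}

\begin{prova}
Fix $L\ge1$ with $\|X_n\|\le L$. Choose $z_n\in\mathbb C$ at distance at least $2L$ from $0$ and from all the $q_i$. Under {\bf a1} we take a fixed point of the sector. Under {\bf a2}, a comparison of areas allows $|z_n|\le3L\sqrt N$. In both cases
\begin{equation}\label{logsmall}
N^{-1}\sum_i\log\big(1+\min\{|q_i|,|z_n|\}\big)\to0 .
\end{equation}

Put $g_n(\lambda)=z_n\lambda/(z_n-\lambda)$. By the resolvent identity,
\[
E_n:=g_n(X_n+D_n)-g_n(X_n)=\big(I-(z_n-D_n)^{-1}X_n\big)^{-1}\,g_n(D_n)\,z_n(z_n-X_n)^{-1}.
\]
The two outer factors have norm at most $2$. Moreover $|g_n(q_i)|\le2|q_i|$ if $|q_i|\le|z_n|/2$, and $|g_n(q_i)|\le|z_n|^2$ in any case. Thus \eqref{logsmall} yields
\begin{equation}\label{Esmall}
N^{-1}\sum_i\log\big(1+C\sigma_i(E_n)\big)\to0\qquad\text{for every }C>0 .
\end{equation}

It suffices to argue along subsequences. We may assume that $1/z_n$ converges, so that $g_n$ converges uniformly on the Riemann sphere to a M\"obius map $g$. The set $\gamma=g([-L,L])$ is a bounded segment or a proper circular arc.

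Let $\nu_n$ and $\nu_n^0$ be the eigenvalue measures of $g_n(X_n+D_n)$ and of the normal matrix $g_n(X_n)$. Then $\nu_n^0\to\nu^0$, the law of $g\circ f$, which is supported on $\gamma$. Since $\|g_n(X_n)\|\le2L$, \eqref{weyl} and \eqref{Esmall} give $\int\log^+(|\lambda|/2L)\,{\rm d}\nu_n\to0$. So we may assume that $\nu_n\to\nu$, a compactly supported probability measure, and the potentials $U_{\nu_n}(z)=\int\log|z-\lambda|\,{\rm d}\nu_n$ converge to $U_\nu$ in $L^1_{\rm loc}$.

For $z\notin\gamma$ and large $n$,
\[
U_{\nu_n}(z)-U_{\nu_n^0}(z)=N^{-1}\log\big|\det\big(I+E_n(g_n(X_n)-z)^{-1}\big)\big|\le o(1),
\]
again by \eqref{weyl} and \eqref{Esmall}. Hence $U_\nu-U_{\nu^0}$ is nonpositive and subharmonic on the complement of $\gamma$ in the sphere. This complement is connected and the function vanishes at infinity, so it vanishes identically there. As $\gamma$ has zero area, $\nu=\nu^0$. Applying $g_n^{-1}\to g^{-1}$ proves the theorem.

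The two statements on $\mu$ follow from \eqref{tight} and from $h^{\alpha-1}\to0$, respectively.
\end{prova}

Condition {\bf a1} covers all media in which ${\rm Im}\,\mu$ has constant sign, however singular. Condition {\bf a2} covers point singularities as strong as $\exp(|x-x_0|^{-s})$ with $s<2$.

\section{Preconditioning}\label{sec:prec}

We first determine what the $\tau$ algebra can and cannot do for unbounded complex $\mu$. We then construct the new preconditioner and analyze it, first for a nonnegative diagonal and then for a complex one.

\subsection{The $\tau$ algebra}

For a symmetric Toeplitz matrix $[t_{|i-j|}]_{i,j=1}^n$, the natural $\tau$ matrix has entries
\begin{equation}\label{tau}
t_{|i-j|}-t_{i+j}-t_{2n+2-i-j},\qquad\text{where }t_l=0\text{ for }l\ge n .
\end{equation}
Applying this on both levels of $T_n$ gives a matrix $\tau_n$. It is diagonalized by the sine transform, and its eigenvalues are
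\[
s_n(\theta)=\sum_{|k|_\infty<n}b_k\cos(k_1\theta_1)\cos(k_2\theta_2),\qquad\theta\in\pi h\{1,\dots,n\}^2 .
\]
By \eqref{bk} and $\sum_kb_k=0$,
\begin{equation}\label{taufacts}
s_n(\theta)\ge2|b_{(1,0)}|(2-\cos\theta_1-\cos\theta_2),\qquad
|s_n-t_\alpha|\le Ch^\alpha,\qquad
\|T_n-\tau_n\|_2^2\le Cn\sum_k|k|b_k^2\le C'n .
\end{equation}
The preconditioners of \cite{source,LCSS} are $P_n=\tau_n+h^\alpha\bar\mu_nI$. The theorems of \cite{source} allow any shifts with $h^\alpha\bar\mu_n\to0$.

\begin{prop}\label{prop:tau}
Let $\mu$ be continuous a.e.\ and let $\{\bar\mu_n\}_n$ be bounded. Suppose that $\|P_n^{-1}\|\le N^C$ for some $C$, as happens when $\bar\mu_n\ge0$. Suppose also that $\sum_i\log^+|h^\alpha\mu(ih)|=o(N\log N)$, as happens when the grid values of $\mu$ are polynomially bounded. Then $\{P_n^{-1}A_n\}_n\sim_\lambda1$.
\end{prop}

\begin{prova}
Put $Z_n=A_n-P_n$. By \eqref{fan}, \eqref{tight} and \eqref{taufacts}, all but $o(N)$ singular values of $Z_n$ are at most $2n^{-1/4}$. Since $\|T_n-\tau_n\|$ is bounded, $\sum_i\log^+\sigma_i(Z_n)=o(N\log N)$.

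For fixed $\eta>0$ and large $n$, \eqref{taufacts} shows that $P_n$ has $O(\eta N)$ eigenvalues of modulus below $\eta$. As $P_n$ is normal, $\sum_i\log^+\sigma_i(P_n^{-1})=o(N\log N)$.

Now fix $\delta\in(0,1)$ and take $j=\lceil\delta N\rceil$. By \eqref{weyl},
\[
j\log|\lambda_j(P_n^{-1}Z_n)|\le-\tfrac14\,j\log n+o(N\log N).
\]
Hence $\lambda_j(P_n^{-1}Z_n)\to0$, and $P_n^{-1}A_n=I+P_n^{-1}Z_n$ is weakly clustered at $1$.
\end{prova}

The bound on $P_n^{-1}$ cannot be dropped. The finiteness argument in the next proof comes from Friedland's work on inverse eigenvalue problems \cite{Friedland}.

\begin{theorem}\label{th:counter}
For every $\alpha\in(1,2)$ there are an unbounded complex function $\mu$ with Riemann integrable truncations and a bounded real sequence $\{\bar\mu_n\}_n$ such that
\begin{itemize}
\item[\bf b1.] every $P_n=\tau_n+h^\alpha\bar\mu_nI$ is positive definite;
\item[\bf b2.] every probability measure on $\mathbb C$ is a weak limit point of the eigenvalue measures of $P_n^{-1}A_n$.
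\end{itemize}
\end{theorem}

\begin{prova}
\emph{Step 1: a singular pencil.} In \eqref{tau} at most one of the two subtracted terms is nonzero, and its index exceeds $|i-j|$. Hence the $\tau$ matrix built from $p_s$ has positive entries. By \eqref{bk}, the off-diagonal entries of $\tau_n$ are negative.

By the Perron--Frobenius theorem, the least eigenvalue $\lambda_*$ of $\tau_n$ is simple. Its eigenvector is $\psi_i=\psi_0(ih)$, where $\psi_0(x)=\sin(\pi x_1)\sin(\pi x_2)$. By \eqref{taufacts}, $\lambda_*=O(h^\alpha)$. The matrix $P_*=\tau_n-\lambda_*I$ is positive semidefinite and its kernel is spanned by a positive vector. So all its proper principal minors are positive.

Let $D_*=-\diag\big((T_n\psi)_i/\psi_i\big)$. For $D=\diag(q_i)$ and $s\in\mathbb C$, let $\Phi(D,s)\in\mathbb C^{N+1}$ be the coefficient vector of the polynomial
\[
z\mapsto\det\big(z(\tau_n+sI)-T_n-D\big).
\]
Then $\Phi(D_*,-\lambda_*)=0$, because $P_*\psi=(T_n+D_*)\psi=0$.

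\emph{Step 2: this zero is isolated.} The coefficient of $z^N$ is $\det(\tau_n+sI)$, so every nearby zero has $s=-\lambda_*$. For this $s$ and $1\le j\le N$, the coefficient of $z^{N-j}$ is a polynomial in $q$ whose part of highest degree is
\[
(-1)^j\sum_{|S|=j}\det\big((P_*)_{S^c}\big)\prod_{i\in S}q_i .
\]
Here $(P_*)_{S^c}$ is the principal submatrix on the complement of $S$. If $q$ has exactly $j\ge1$ nonzero entries, the $j$-th of these forms has a single nonzero term. So the $N$ forms vanish together only at $q=0$. It follows that the algebraic set $\{D:\Phi(D,-\lambda_*)=0\}$ is bounded, and therefore finite.

\emph{Step 3: prescribing the spectrum.} A holomorphic map from $\mathbb C^{N+1}$ to itself sends each neighborhood of an isolated zero onto a neighborhood of $0$ \cite[Chapter 5]{GH}. Let $Q$ be any monic polynomial of degree $N$. For small $\epsilon>0$ we can then solve $\Phi(D,s)=\epsilon Q$, with $(D,s)$ as close to $(D_*,-\lambda_*)$ as we wish.

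Since $\det(\tau_n+sI)=\epsilon$ and $\lambda_*$ is simple, $s$ is real and $s>-\lambda_*$. The characteristic polynomial of $(\tau_n+sI)^{-1}(T_n+D)$ is $Q$.

\emph{Step 4: a single function $\mu$.} Convolution with $(b_k)$ on $\mathbb Z^2$ multiplies the samples of $\psi_0$ by $t_\alpha(\pi h,\pi h)$. Thus
\[
(T_n\psi)_i=t_\alpha(\pi h,\pi h)\psi_i-\sum_{j\notin\{1,\dots,n\}^2}b_{i-j}\psi_0(jh).
\]
By \eqref{bk} and the convergence of Riemann sums, $h^{-\alpha}(D_*)_{ii}-\mu_0(ih)\to0$ uniformly for $ih$ in compact subsets of the open square, where
\[
\mu_0(x)=-(2\pi^2)^{\alpha/2}-\frac{c_\alpha}{\psi_0(x)}\int_{\mathbb R^2\setminus[0,1]^2}\frac{\psi_0(y)}{|x-y|^{2+\alpha}}\,{\rm d}y .
\]
This function is real analytic in the open square. It tends to $+\infty$ at $(0,1/2)$, because $\psi_0(y)$ is comparable to $y_1<0$ just outside that point and $\alpha>1$. In particular, the level sets of $|\mu_0|$ are null.

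The grids for which $n+1$ is an odd prime are pairwise disjoint. For these $n$, choose monic polynomials $Q_n$ of degree $N$ whose root measures have every probability measure as a limit point. Apply Step 3 to $Q_n$, with all coordinates of $(D,s)$ within $h^\alpha/n$ of those of $(D_*,-\lambda_*)$. Set $\mu(ih)=h^{-\alpha}q_i$ and $\bar\mu_n=h^{-\alpha}s$.

Put $\mu=\mu_0$ at all other interior points, $\mu=0$ on the boundary, and $\bar\mu_n=0$ for all other $n$. Then {\bf b1} and {\bf b2} hold. Moreover $\mu$ is continuous and equal to $\mu_0$ at each interior point outside the chosen grids. Hence each $\mu_M$ is bounded and continuous a.e., that is, Riemann integrable.
\end{prova}

By \cite{source}, the singular values in this example do cluster at $1$. The shifts are extremely close to a resonance, and they are not the grid averages of $\mu$. The next remark shows a second limitation, which is present without any resonance.

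\begin{remark}\label{rem:contrast}
Let $\mu=M>0$ for $x_1<1/2$ and $\mu=0$ elsewhere. Let $P$ be any positive definite matrix commuting with the reflection $x_1\mapsto1-x_1$; this includes all positive definite $\tau$ matrices. Let $u$ sample a fixed smooth bump supported in $x_1>1/2$, and let $u'$ be its reflection. Jensen's inequality gives $T_n(u)\le Ch^\alpha\|u\|^2$ for large $n$. Also $P(u')=P(u)$ and $A_n(u')=T_n(u)+h^\alpha M\|u\|^2$. So the ratio of the extreme eigenvalues of $P^{-1}A_n$ is at least $1+M/C$.
\end{remark}

\subsection{Preconditioning proposal}\label{ssec:constr}

From now on $d$ and $\Lambda$ are arbitrary, $f$ is admissible, $T=T_\Lambda(f)$, and $v\in[0,\infty)^\Lambda$. Put $a_*=\min_ia_i$, $\alpha_-=\min_k\alpha_k$ and $\alpha_+=\max_k\alpha_k$. Fix an integer $r$ with
\[
2ra_*>\alpha_+ .
\]
The constants $c,C>0$ may change from line to line. They depend only on $d,K,r,a_i,c_1,c_2$ and on positive lower bounds for $\alpha_-$ and $2ra_*-\alpha_+$. For $f=t_\alpha$ we may take $r=1$, while $r=2$ gives constants that are uniform in $\alpha\in[1,2]$.

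\paragraph{Grids.} Let $J$ be the least integer with $2^{J\alpha_-}\ge(2KN)^{\alpha_+}$. For $0\le j\le J$ set
\[
H_j=\big(2^{\lfloor ja_1\rfloor},\dots,2^{\lfloor ja_d\rfloor}\big),\qquad
\nu_j=\prod_iH_{j,i},\qquad
\Gamma_j=\prod_iH_{j,i}\mathbb Z .
\]
Points of different levels are regarded as different nodes.

For $x\in\Gamma_j$ and $y\in\Gamma_{j+1}$, let $l=(x-y)/H_j$ and define $\omega_{xy}$ as a product over the directions $i$. The $i$-th factor is $2^{1-2r}\binom{2r}{r+l_i}$ if $H_{j+1,i}=2H_{j,i}$, and it is $\delta_{l_i,0}$ if $H_{j+1,i}=H_{j,i}$. These are the B-spline subdivision weights, and
\begin{equation}\label{stoch}
\omega_{xy}\ge0,\qquad\sum_y\omega_{xy}=1 .
\end{equation}
If $\omega_{xy}>0$, we call $y$ a \emph{parent} of $x$. In that case $|l|_\infty\le r$.

\paragraph{Local spaces.} Let $\mathcal X$ be the space of $K$-tuples $p=(p^{(1)},\dots,p^{(K)})$ of polynomials in $\xi\in\mathbb R^d$ of total degree less than $r$. For $x\in\Gamma_j$, let $|p^{(k)}|_x$ be the Euclidean norm of the coefficients of $p^{(k)}$ in the monomials $((\xi-x)/H_j)^\gamma$. Define
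\[
W_x(p)=\nu_j\sum_k2^{-j\alpha_k}|p^{(k)}|_x^2\quad(x\in\Gamma_j),\qquad
\ell_xp=\sum_ke^{-\iu x\cdot\theta^{(k)}}p^{(k)}(x)\quad(x\in\Gamma_0).
\]
A \emph{family} $\bp$ assigns $p_x\in\mathcal X$ to each node, with $\sum_xW_x(p_x)<\infty$. We write $\bar p_x=\sum_y\omega_{xy}p_y$, and $\bar p_x=0$ on $\Gamma_J$.

\paragraph{Setup.} On $\Gamma_0$, put $\delta_x=(1+v_x)^{-1}$ for $x\in\Lambda$, $\delta_x=0$ for $x\notin\Lambda$, and $V_x=(1-\delta_x)\ell_x^*\ell_x$. Proceeding from fine to coarse levels, define
\begin{equation}\label{setup}
M_x=W_x+V_x,\qquad R_x=M_x^{-1}W_x,\qquad U_x=W_x-W_xM_x^{-1}W_x,\qquad V_y=\sum_x\omega_{xy}U_x .
\end{equation}
All these matrices have the fixed size $\dim\mathcal X$. Since $V_x\ge0$ at every node, we have
\begin{equation}\label{UW}
0\le U_x\le W_x\qquad\text{for every choice of }v\text{ and }\Lambda .
\end{equation}

\paragraph{Application.} Given $w\in\mathbb C^\Lambda$, compute from fine to coarse levels
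\begin{equation}\label{up}
s_x=\delta_xw_x\ell_x^*\quad(x\in\Gamma_0),\qquad s_y=\sum_x\omega_{xy}R_x^*s_x ,
\end{equation}
and then from coarse to fine levels
\begin{equation}\label{down}
p_x=M_x^{-1}s_x+R_x\bar p_x,\qquad (Bw)_x=\delta_x(w_x+\ell_xp_x)\quad(x\in\Lambda).
\end{equation}
This defines the preconditioner $B$, as an approximate inverse of $T+\diag(v)$.

For $f=t_\alpha$ and $r=1$ all quantities are scalars. Then $W_x=2^{j(2-\alpha)}$, the matrix $\Pi_j=[\omega_{xy}]$ is bilinear interpolation, and
\[
B=\Delta+\Delta\widetilde B_0\Delta,\qquad
\widetilde B_j=M_j^{-1}+R_j\Pi_j\widetilde B_{j+1}\Pi_j^TR_j,\qquad
\widetilde B_J=M_J^{-1},
\]
restricted to $\Lambda$. Here $\Delta$, $M_j$, $R_j$ are the diagonal matrices with entries $\delta_x$, $M_x$, $R_x$. Thus $B$ is a BPX preconditioner with a diagonal damping between consecutive levels.

\subsection{The case of a nonnegative diagonal}

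For $u\in\mathbb C^\Lambda$ and a family $\bp$, consider the three forms
\begin{align*}
\E^-(u,\bp)&=\sum_{x\in\Gamma_0}|u_x-\ell_xp_x|^2+\sum_xW_x(p_x-\bar p_x),\\
\E(u,\bp)&=\E^-(u,\bp)+\sum_{x\notin\Gamma_J}\sum_y\omega_{xy}U_x(p_y-\bar p_x),\\
\E^+(u,\bp)&=\E^-(u,\bp)+\sum_{x\notin\Gamma_J}\sum_y\omega_{xy}W_x(p_y-\bar p_x).
\end{align*}
By \eqref{UW},
\begin{equation}\label{sandwich}
\E^-\le\E\le\E^+ ,
\end{equation}
and the two outer forms do not involve $v$. We show that $B$ inverts the middle form exactly, and then compare the outer forms with $T$.

\begin{lemma}\label{lem:exact}
Let $S$ be the Hermitian matrix defined by $S(u)=\min_\bp\E(u,\bp)$. Then $S+\diag(v)$ is positive definite, and $B=(S+\diag(v))^{-1}$.
\end{lemma}

\begin{prova}
Completing squares gives
\begin{align*}
v_x|u_x|^2+|u_x-\ell_xp_x|^2&=\delta_x^{-1}|u_x-\delta_x\ell_xp_x|^2+V_x(p_x)\qquad(x\in\Lambda),\\
V_x(p_x)+W_x(p_x-\bar p_x)&=M_x(p_x-R_x\bar p_x)+U_x(\bar p_x).
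\end{align*}
For $x\in\Gamma_0\setminus\Lambda$ we simply have $|u_x-\ell_xp_x|^2=V_x(p_x)$. By \eqref{stoch}, for $j<J$,
\[
\sum_{x\in\Gamma_j}\Big[U_x(\bar p_x)+\sum_y\omega_{xy}U_x(p_y-\bar p_x)\Big]
=\sum_{x\in\Gamma_j}\sum_y\omega_{xy}U_x(p_y)=\sum_{y\in\Gamma_{j+1}}V_y(p_y).
\]
So the variance term decouples the nodes of the next level. Introduce the variables $\zeta_x=u_x-\delta_x\ell_xp_x$ for $x\in\Lambda$ and $z_x=p_x-R_x\bar p_x$. This change of variables is triangular, bounded and invertible. Adding the identities above level by level, we obtain
\[
\E(u,\bp)+\sum_{x\in\Lambda}v_x|u_x|^2=\sum_{x\in\Lambda}\delta_x^{-1}|\zeta_x|^2+\sum_xM_x(z_x).
\]
In particular the left side is coercive.

By \eqref{up}, $\sum_{\Gamma_j}s_x^*p_x=\sum_{\Gamma_j}s_x^*z_x+\sum_{\Gamma_{j+1}}s_y^*p_y$. Hence $w^*u=w^*\zeta+\sum_xs_x^*z_x$. The functional $\E(u,\bp)+\sum_xv_x|u_x|^2-2\re w^*u$ is therefore minimized at $\zeta_x=\delta_xw_x$ and $z_x=M_x^{-1}s_x$, which is \eqref{down}. Minimizing first over $\bp$ shows that the same minimizer is $u=(S+\diag(v))^{-1}w$.
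\end{prova}

\begin{lemma}\label{lem:lower}
For all $u$ and $\bp$, we have $T(u)\le C\,\E^-(u,\bp)$.
\end{lemma}

\begin{prova}
The product of the first $j$ weight matrices has entries $\varphi_j(x-y)$, with $x\in\Gamma_0$ and $y\in\Gamma_j$. Multiplying the generating functions of the weights gives
\[
\hat\varphi_j(\theta)=\nu_j\prod_i\left(\frac{\sin(H_{j,i}\theta_i/2)}{H_{j,i}\sin(\theta_i/2)}\right)^{2r}.
\]
Within complex distance $1/H_{j,i}$ of a point $\theta_i\in[-\pi,\pi]$, the $i$-th quotient is bounded by $C/(1+H_{j,i}|\theta_i|)$. For $|\gamma|<r$ put $\varphi_{j,\gamma}(x)=(x/H_j)^\gamma\varphi_j(x)$. Cauchy's estimates for derivatives give
\begin{equation}\label{decay}
|\hat\varphi_{j,\gamma}(\theta)|\le C\nu_j\prod_i(1+H_{j,i}|\theta_i|)^{-2r}.
\end{equation}

Let $g_y=p_y-\bar p_y$. For $x\in\Gamma_0$ we have $p_x=\sum_j\sum_{y\in\Gamma_j}\varphi_j(x-y)g_y$. Thus
\begin{equation}\label{split}
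u_x=(u_x-\ell_xp_x)+\sum_ke^{-\iu x\cdot\theta^{(k)}}\sum_{j=0}^Ju_j^{(k)}(x),\qquad
u_j^{(k)}(x)=\sum_{y\in\Gamma_j}\varphi_j(x-y)g_y^{(k)}(x).
\end{equation}

Fix $k$ and omit it from the notation. Let $g_{y,\gamma}$ be the coefficients of $g_y$ in the monomials attached to $y$. Then $\hat u_j=\sum_\gamma G_\gamma\hat\varphi_{j,\gamma}$, where $G_\gamma=\sum_yg_{y,\gamma}e^{\iu y\cdot\theta}$. The function $G_\gamma$ has periods $2\pi/H_{j,i}$, and the $m$-integral of $|G_\gamma|^2$ over one period cell is $\nu_j^{-1}\sum_y|g_{y,\gamma}|^2$. Put $\langle\theta\rangle_j=1+|H_j\theta|_\infty$. Summing over the cells, and using \eqref{decay} and $2r\ge2$, we find
\begin{equation}\label{bern}
\int\langle\theta\rangle_j^{2r}|\hat u_j|^2\dm\le C\nu_j\sum_{y\in\Gamma_j}|g_y|_y^2 .
\end{equation}

If $2^j\rho(\theta)\ge1$, then $\langle\theta\rangle_j\ge(2^j\rho(\theta))^{a_*}$. Since $0<\alpha_k<2ra_*$, summing two geometric series gives
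\[
\sum_j2^{j\alpha_k}\langle\theta\rangle_j^{-2r}\le C\rho(\theta)^{-\alpha_k}.
\]
By the Cauchy--Schwarz inequality and \eqref{bern},
\[
\int\rho^{\alpha_k}\Big|\sum_j\hat u_j\Big|^2\dm\le C\sum_j\nu_j2^{-j\alpha_k}\sum_{y\in\Gamma_j}|g_y|_y^2 .
\]
Finally, $f\le c_2$ and $f(\theta)\le c_2\rho(\theta-\theta^{(k)})^{\alpha_k}$ for each $k$. Applying these bounds to the $K+1$ terms of \eqref{split} proves the lemma.
\end{prova}

\begin{lemma}\label{lem:upper}
For every $u\in\mathbb C^\Lambda$ there is a family $\bp$ with $\E^+(u,\bp)\le C\,T(u)$.
\end{lemma}

\begin{prova}
By \eqref{stoch},
\begin{equation}\label{Eplus}
\E^+(u,\bp)=\sum_{x\in\Gamma_0}|u_x-\ell_xp_x|^2+\sum_{x\notin\Gamma_J}\sum_y\omega_{xy}W_x(p_x-p_y)+\sum_{x\in\Gamma_J}W_x(p_x).
\end{equation}
Partition the torus into sets $F_k$ on which the minimum defining $f_0$ is attained by the $k$-th term. Define $u^{(k)}\in\ell^2(\mathbb Z^d)$ by $\hat u^{(k)}(\theta)=(\hat u1_{F_k})(\theta+\theta^{(k)})$. Then
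\[
u_x=\sum_ke^{-\iu x\cdot\theta^{(k)}}u_x^{(k)},\qquad
\sum_k\int\rho^{\alpha_k}|\hat u^{(k)}|^2\dm=\int f_0|\hat u|^2\dm .
\]
Let $Q_j=\{\theta:|H_j\theta|_\infty\le\pi\}$. For $x\in\Gamma_j$, let $p_x^{(k)}$ be the Taylor polynomial at $x$, of degree less than $r$, of
\[
\xi\mapsto\int_{Q_j}\hat u^{(k)}(\theta)e^{-\iu\xi\cdot\theta}\dm .
\]
The first sum in \eqref{Eplus} then vanishes. For the other two we use Parseval's identity on $Q_j$:
\begin{equation}\label{pars}
\nu_j\sum_{x\in\Gamma_j}\Big|\int_{Q_j}G(\theta)e^{-\iu x\cdot\theta}\dm\Big|^2=\int_{Q_j}|G|^2\dm .
\end{equation}

Let $y=x-H_jl$ be a parent of $x\in\Gamma_j$, and write $\eta=H_j\theta$. The coefficient of $((\xi-x)/H_j)^\gamma$ in $p_x^{(k)}-p_y^{(k)}$ is $\int_{Q_j}\chi\,\hat u^{(k)}e^{-\iu x\cdot\theta}\dm$, where
\[
\chi(\theta)=\frac{(-\iu\eta)^\gamma}{\gamma!}\Bigg[1-1_{Q_{j+1}}(\theta)\,e^{\iu l\cdot\eta}\sum_{i<r-|\gamma|}\frac{(-\iu l\cdot\eta)^i}{i!}\Bigg].
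\]
On $Q_{j+1}$, Taylor's formula gives $|\chi|\le C|\eta|_\infty^r$. The same bound holds on $Q_j\setminus Q_{j+1}$, where $\pi/2\le|\eta|_\infty\le\pi$. On $Q_j$ we also have $2^j\rho(\theta)\le2^{1/a_*}$ and $|\eta|_\infty\le C(2^j\rho(\theta))^{a_*}$.

There are boundedly many pairs $(l,\gamma)$. By \eqref{pars}, the second sum in \eqref{Eplus} is thus at most
\[
C\sum_k\int\rho^{\alpha_k}\sum_{j:\,2^j\rho\le2^{1/a_*}}(2^j\rho)^{2ra_*-\alpha_k}\,|\hat u^{(k)}|^2\dm\le C\int f_0|\hat u|^2\dm .
\]

Again by \eqref{pars}, the third sum is at most $C2^{-J\alpha_-}\|u\|^2$. Put $\epsilon=(2KN)^{-1}$. The set where $\min_k\rho(\theta-\theta^{(k)})\le\epsilon$ has measure at most $K\epsilon$, and $|\hat u|^2\le N\|u\|^2$. So this set carries at most half of $\int|\hat u|^2\dm$. Outside it $f_0\ge\epsilon^{\alpha_+}\ge2^{-J\alpha_-}$. Hence $2^{-J\alpha_-}\|u\|^2\le2\int f_0|\hat u|^2\dm$, and the lemma follows from $c_1f_0\le f$.
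\end{prova}

\begin{theorem}\label{th:equiv}
Let $f$ be admissible. For every $n\ge2$, every nonempty $\Lambda\subseteq\{1,\dots,n\}^d$ and every $v\in[0,\infty)^\Lambda$, the matrix $B$ of Subsection~\ref{ssec:constr} has the following properties, with constants independent of $n$, $\Lambda$ and $v$.
\begin{itemize}
\item[\bf p1.] $B^{-1}=S+\diag(v)$ with $c\,T_\Lambda(f)\le S\le C\,T_\Lambda(f)$. In particular, the eigenvalues of $B\,(T_\Lambda(f)+\diag(v))$ lie in a fixed compact subinterval of $(0,\infty)$.
\item[\bf p2.] The setup of $B$, and each product with $B$, cost at most $CN$ operations.
\end{itemize}
\end{theorem}

\begin{prova}
Item {\bf p1} follows from Lemma~\ref{lem:exact}, \eqref{sandwich}, and Lemmas~\ref{lem:lower} and~\ref{lem:upper}.

For {\bf p2}, call \emph{active} the nodes of $\Lambda\subset\Gamma_0$ and, recursively, all parents of active nodes. At inactive nodes $s_x=0$, and $Bw$ depends only on the $p_x$ at active nodes.

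At a node $x\in\Gamma_j$ use the basis $e^{\iu x\cdot\theta^{(k)}}((\xi-x)/H_j)^\gamma$ in the $k$-th component of $\mathcal X$. In these bases, $\ell_x$ is independent of $x$ and $W_x$ depends only on $j$. The change of basis between a node and a parent depends only on $j$ and on their relative position. All children of an inactive node are inactive. By induction, the matrices \eqref{setup} coincide at all inactive nodes of one level, and they are computed once per level.

Each active node requires $O(1)$ operations, and level $j$ has at most $\prod_i(n/H_{j,i}+2r+1)$ active nodes. The total is at most $C\sum_{j\le J}(N2^{-ja_*d}+1)\le C(N+J)$, and $J\le C\log N$.
\end{prova}

\subsection{The case of an arbitrary complex diagonal}

Let $A=T+D$, where $D=\diag(q_x)$ is any complex diagonal matrix, and let $B$ be the preconditioner built from $v_x=|q_x|$. Fix a closed sector $\Sigma$ with vertex $0$ and opening $\pi-\beta$, $0<\beta<\pi$, that contains the positive axis. The constants may now depend on $\beta$ as well. Put
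\[
W=\diag\big(|q_x|1_{\{q_x\notin\Sigma\}}\big),
\]
and let $\N(t)$ be the counting function of Lemma~\ref{lem:count} for this $W$. It vanishes if all the $q_x$ lie in $\Sigma$.

Let $A'$ be obtained from $A$ by replacing $q_x$ with $|q_x|$ whenever $q_x\notin\Sigma$. Performing $k$ preconditioned Richardson steps for $A'$ gives the polynomial preconditioner
\[
B_k=\kappa\sum_{l=0}^{k-1}(I-\kappa BA')^lB .
\]
The constant $\kappa\in\mathbb C$ is fixed in the proof below and is independent of $n$, $\Lambda$ and $D$. A product with $B_k$ costs $O(kN\log N)$ operations.

\begin{theorem}\label{th:complex}
Let $f$ be admissible and let $0<\epsilon\le1/2$. The following statements hold with constants independent of $n$, $\Lambda$, $D$ and $\epsilon$.
\begin{itemize}
\item[\bf q1.] All singular values of $G=B^{1/2}AB^{1/2}$ are at most $C$, and at most $2\N(c)$ of them are smaller than $c$.
\item[\bf q2.] Suppose that $A$ is invertible, and let $\sigma$ be the least singular value of $G$. Conjugate gradients on the normal equations of $G$ reduce the residual by the factor $\epsilon$ within $C\big(\N(c)\log(2C/\sigma)+\log(1/\epsilon)\big)$ steps, each of cost $O(N\log N)$.
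\item[\bf q3.] If $k\ge C\log(1/\epsilon)$, at most $C\,\N(c\epsilon)\log(1/\epsilon)$ eigenvalues of $B_kA$ satisfy $|\lambda-1|>\epsilon$.
\end{itemize}
\end{theorem}

\begin{prova}
Let $G'=B^{1/2}A'B^{1/2}$, and let $\vartheta$ be the angle of the bisector of $\Sigma$. Then $\re(e^{-\iu\vartheta}z)\ge\sin(\beta/2)|z|$ for $z\in\Sigma$. So the Hermitian part of $e^{-\iu\vartheta}A'$ is at least $\sin(\beta/2)(T+|D|)$. By the Cauchy--Schwarz inequality, $A$ and $A'$ have norm at most $1$ as sesquilinear forms with respect to $T+|D|$. Theorem~\ref{th:equiv} therefore gives constants $0<c_0<C_0$ with
\[
\|G\|,\ \|G'\|\le C_0,\qquad \re\big(e^{-\iu\vartheta}u^*G'u\big)\ge c_0\|u\|^2 .
\]
In particular $\|G'^{-1}\|\le1/c_0$.

Next, $G-G'=Y^*\Theta Y$, where $Y=W^{1/2}B^{1/2}$ and $\Theta$ is diagonal with $\|\Theta\|\le2$. Since $B\le CT^{-1}$, we have $\sigma_{\N(t)+1}(Y)^2\le Ct$. By \eqref{fan},
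\begin{equation}\label{lowrank}
\sigma_{2\N(t)+1}(G-G')\le C_1t ,
\end{equation}
where singular values with index beyond the matrix size are zero. Taking $t=c_0/(2C_1)$ proves {\bf q1}.

For {\bf q2}, use the minimization property of conjugate gradients with the following residual polynomial. Take the normalized Chebyshev polynomial of $[c^2,C^2]$, and multiply it by $1-z/\sigma_i^2$ for each singular value $\sigma_i<c$. Each of these factors is bounded by $C^2/\sigma^2$ on the interval, which gives the stated count. The iteration is implemented with products by $A$, $A^*$ and $B$ only.

For {\bf q3}, take $\kappa=e^{-\iu\vartheta}c_0/C_0^2$. Then $F=I-\kappa G'$ satisfies $\|F\|^2\le1-c_0^2/C_0^2$, and
\[
Z:=B^{-1/2}(B_kA)B^{1/2}-I=(I-F^k)G'^{-1}(G-G')-F^k .
\]
Hence $\|Z\|\le C_2$ for some $C_2\ge1$. Choose $k$ with $\|F\|^k\le\epsilon/4$, and put $j_0=2\N(c_0\epsilon/(8C_1))$. By \eqref{lowrank}, $\sigma_{j_0+1}(Z)\le\epsilon/2$. If $j>j_0$ and $|\lambda_j(Z)|>\epsilon$, then \eqref{weyl} gives
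\[
\epsilon^j<C_2^{j_0}(\epsilon/2)^{j-j_0},
\]
that is, $j<j_0\log_2(2C_2/\epsilon)$. This proves {\bf q3}.
\end{prova}

We now return to \eqref{pde}, so that $f=t_\alpha$ and $q_i=h^\alpha\mu(ih)$. We take $r=2$.

\begin{corollary}\label{cor}
Let $k_n\to\infty$, arbitrarily slowly.
\begin{enumerate}
\item If $\mu$ takes values in $\Sigma$, the linear system is solved to relative accuracy $\epsilon$, in the $B$-norm of the residual, in $O(N\log N\log(1/\epsilon))$ operations. The constant depends only on $\beta$, and not on $n$, $\alpha$, $\mu$ or $\Omega$.
\item On the square, $\{B_{k_n}A_n\}_n\sim_\lambda1$ for every complex $\mu$ that is continuous a.e.
\item On any $\Omega$, the eigenvalues of $\{B_{k_n}A_n\}_n$ are strongly clustered at $1$ if
\[
\sup_n\ h^2\sum_{i\in\Lambda:\ \mu(ih)\notin\Sigma}|\mu(ih)|^{2/\alpha}<\infty .
\]
\end{enumerate}
\end{corollary}

\begin{prova}
In item 1 we have $\N=0$, and {\bf q1}, {\bf q2} apply. For item 2, \eqref{tight} and the first item of Lemma~\ref{lem:count} give $\limsup_n\N(t)/N\le2m\{t_\alpha<2\delta\}$ for every $\delta>0$. So $\N(t)=o(N)$, and {\bf q3} applies. For item 3, the second item of Lemma~\ref{lem:count} with $p=2/\alpha$ gives $\N(t)=O(1)$, and {\bf q3} applies again.
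\end{prova}

Item 1 includes damped media $\mu=-\mu_1(1+\iu\mu_2)$, where $\mu_1\ge0$ is completely arbitrary and $\mu_2$ is bounded below by a positive constant. Item 2 includes the wave number of Theorem~\ref{th:counter}. Item 3 does not contradict the barrier of \cite{SCT} for multilevel matrix algebra preconditioners, because $B_{k_n}$ is not taken from such an algebra.

\section{Conclusions}\label{sec:end}

We have constructed a preconditioner of linear cost for multilevel Toeplitz-plus-diagonal matrices with an admissible generating function. Its quality is independent of the mesh, of the domain and of any sectorial diagonal. For the nonlocal Helmholtz equation, its polynomial version gives the eigenvalue cluster at $1$ for all complex wave numbers considered in \cite{source}. The shifted $\tau$ preconditioners give this cluster under polynomial bounds, but not in general. The results are theoretical: the constants have not been optimized and no numerical tests are reported.

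The following problems remain open.
\begin{itemize}
\item We do not know whether $\{A_n\}_n\sim_\lambda t_\alpha$ holds for every a.e.\ continuous $\mu$, when both conditions of Theorem~\ref{th:dist} fail. Nor do we know whether the $\tau$ cluster can fail with zero shift, or with the shift equal to the grid average of $\mu$.
\item For an undamped medium, our bound on the number of outliers grows like the area of $\Omega$ measured in wavelengths. The method is therefore not claimed to be robust in the frequency without absorption.
\item Lemma~\ref{lem:exact} uses only \eqref{stoch} and the positivity of the forms $W_x$. Extensions to finite elements, matrix-valued symbols and graded grids thus depend mainly on analogues of Lemmas~\ref{lem:lower} and~\ref{lem:upper}, whose proofs do not involve the diagonal.
\end{itemize}

\end{document}
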